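# Mixture Proportion Estimation under Unknown Feature Noise via Kernel Embedding of Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixture proportion estimation (MPE), one sees samples from a mixture and from one of its components, and must recover the weight of that component. The standard guarantees require a region where the component occurs alone, or nearly alone. Noise in the features can destroy every such region, and the standard estimators are then inconsistent. We show that the region only has to exist *before* the noise is added. If the clean features are bounded and have an anchor set that can be cut off by a hyperplane, the proportion is identifiable under additive noise of a completely unknown distribution. We give a polynomial time kernel estimator and determine the minimax rate. When the anchor is separated by a fraction $\rho$ of the diameter, and the noise is ordinary smooth, the rate is exactly $n^{-1/(2\lfloor 1/\rho\rfloor)}$. For arbitrary noise and $\rho\le1/2$ it is $\exp(-\Theta(\rho\log n/\log\log n))$. One estimator attains both rates, with no knowledge of the noise or the anchor.

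## 1 Introduction

Given samples from $F=(1-\kappa^*)G+\kappa^*H$ and from $H$, MPE asks for $\kappa^*$. This number is the class prior in learning from positive and unlabelled data, and two such numbers give the flip probabilities in learning with label noise.

The problem is ill posed without an assumption. The usual one is *irreducibility*, which says that $G\ge cH$ holds for no $c>0$ (Blanchard et al., 2010). Rates are known when there is an *anchor set*, which has positive mass under $H$ and avoids the support of $G$ (Scott, 2015). Ramaswamy, Scott and Tewari (2016) gave an efficient estimator with a rate under a kernel version of this condition.

These assumptions concern the observed features, and they are fragile. Take two perfectly separated classes in a ball of diameter one, and add noise with density proportional to $e^{-|x|/\sigma}$. Then $G\ge e^{-1/\sigma}H$. The estimators above target the largest $\kappa$ with $F\ge\kappa H$, which now exceeds $\kappa^*$ by at least $(1-\kappa^*)e^{-1/\sigma}$. If the noise law is unknown, deconvolving first is not an option, because the clean distributions are in general not identifiable.

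We show that $\kappa^*$ can be recovered nonetheless. We need no replicated measurements, no sample of the noise, and no symmetry or moment condition on it. Our estimator solves quadratic programs built from kernel mean embeddings, as that of Ramaswamy et al. does, but it embeds convolutions of the samples with candidate clean distributions. In fixed dimension it has the following rates, which are minimax optimal.

| Unknown noise | Rate |
|---|---|
| Ordinary smooth (Laplace, gamma), or stable of index below one | $\Theta\big(n^{-1/(2\lfloor1/\rho\rfloor)}\big)$ |
| Arbitrary | $\exp(-\Theta(\rho\log n/\log\log n))$ |

We also give a polynomial time guarantee that is explicit in the dimension, and a statistical query lower bound for this dependence.

Section 2 fixes notation, and Section 3 introduces the distance we threshold. Section 4 shows that it reveals $\kappa^*$. Section 5 gives the rates and Section 6 the algorithm. Section 7 discusses earlier methods. Complete proofs are in the supplementary material.

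## 2 Problem Setup and Notations

Let $G_0,H_0$ be distributions on the ball $\{z\in\mathbb R^d:|z|\le1/2\}$. Let $\kappa^*\in[0,1)$, and let $\nu$ be any distribution on $\mathbb R^d$. Set
$$F_0=(1-\kappa^*)G_0+\kappa^*H_0,\qquad F=F_0*\nu,\qquad H=H_0*\nu .$$
We observe $n\ge4$ independent points from each of $F$ and $H$. All of $G_0,H_0,\nu$ are unknown. The only prior knowledge is the diameter of the ball, which we have scaled to one. Its centre need not be known, since a shift can be absorbed into $\nu$.

For a finite signed measure $\mu$, write $\Phi_\mu(\theta)=\int e^{i\theta\cdot x}d\mu$ and $M_\mu(\theta)=\int e^{\theta\cdot x}d\mu$. Let $\delta_x$ be the point mass at $x$, and let $I=[-1/2,1/2]$.

Two descriptions of the noise enter the analysis. The estimator uses neither.

- The noise has *scale* $\sigma\ge1$ if some ball of radius $\sigma$ has $\nu$-mass at least $3/4$. Every distribution has a finite scale.
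- The noise is *$W$-rough* if $|\Phi_\nu(\theta)|\ge e^{-W(|\theta|)}$ for all $\theta$. Here $W:[0,\infty)\to[2,\infty)$ is non-decreasing, with $\int_1^\infty W(t)t^{-2}dt<\infty$. This covers every polynomial lower bound on $|\Phi_\nu|$, which is the ordinary smooth case.

Let $\phi(\mu)=\int k(x,\cdot)\,d\mu(x)$ be the mean embedding for the kernel $k(x,y)=e^{-|x-y|}$ on $\mathbb R$. For every distribution $P$,
$$\|\phi(\mu)\|^2=\int\frac{|\Phi_\mu(\omega)|^2}{\pi(1+\omega^2)}d\omega,\qquad \|\phi(\mu*P)\|\le\|\phi(\mu)\|,\qquad\|\phi(\delta_x-\delta_y)\|^2\le2\min(1,|x-y|).\tag{1}$$

## 3 RKHS Distance between Cross-Convolutions

Whatever the noise, $F*H_0=H*F_0$. We test a candidate $\kappa$ by asking whether this identity has an approximate solution in which the proportion is $\kappa$. The test is carried out on random lines.

Fix $\delta\in[1/n,1/2]$ and an integer $L\ge n$. The default is $L=n$. Draw independent $g_1,\dots,g_L\sim N(0,\mathrm{Id})$ and put
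$$u_j=\frac{g_j}{\min(|g_j|,\,3\sqrt{\log L})},\qquad \tau_j=\frac{3+\sqrt{\log(10j^2/\delta)}}{\sqrt n}.$$
Let $\hat F_j,\hat H_j$ be the empirical distributions of $u_j\cdot x$ in the two samples. Define the *cross distance*
$$\hat D_j(\kappa)=\min_{P,Q}\big\|\phi(\hat F_j*P)-\phi\big(\hat H_j*(\kappa P+(1-\kappa)Q)\big)\big\|,$$
where $P,Q$ range over distributions on the grid $\{-1/2+i/n:0\le i\le n\}$. Its square is the value of a convex quadratic program in $2n+2$ variables.

Let $\bar F_j,\bar G_j,\bar H_j$ be the laws of $u_j\cdot z$, clipped to $I$, under $F_0,G_0,H_0$. Let $\nu_j$ be the law of $u_j\cdot\xi$ for $\xi\sim\nu$. No clipping occurs when $|u_j|=1$.

**Lemma 1.** *With probability at least $1-2\delta/3$, the following hold for all $j\le L$. The set $\{z:|u_j\cdot z|>1/2\}$ has mass at most $n^{-1/2}$ under both $G_0$ and $H_0$, and*
$$\|\phi(\hat F_j-\bar F_j*\nu_j)\|\le\tau_j,\qquad\|\phi(\hat H_j-\bar H_j*\nu_j)\|\le\tau_j .$$

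Denote this event by $E_\delta$. For distributions $\bar G,\bar H,P,Q$ on $I$ and $\kappa=\kappa^*+\varepsilon\le 1$ with $\varepsilon>0$, define the *residual*
$$\Delta=(1-\kappa^*)\,\bar G*P-\varepsilon\,\bar H*P-(1-\kappa)\,\bar H*Q.\tag{2}$$

**Lemma 2.** *Assume $E_\delta$, and let $j\le L$.*

*(a) If $\kappa\le\kappa^*$, then $\hat D_j(\kappa)\le3\tau_j-n^{-1/2}$.*

*(b) If $\kappa>\kappa^*$ and $\hat D_j(\kappa)\le4\tau_j$, then some residual formed from $\bar G_j,\bar H_j$ satisfies $\|\phi(\Delta*\nu_j)\|\le6\tau_j$.*

## 4 Mixture Proportion Estimation under an Exposed Anchor Condition

An arbitrary anchor set in the clean data does not suffice. Ignoring the scaling, let $F$ be uniform on $\{0,1,2,3\}$ and let $H=(1,2,2,1)/6$. One explanation has $\kappa^*=0$, with $G_0,H_0,\nu$ uniform on $\{0,2\},\{0,1,2\},\{0,1\}$. Another has $\kappa^*=3/4$, no noise, and $G_0$ uniform on $\{0,3\}$. Both have anchor sets. In both, the anchor lies inside the convex hull of the support of $G_0$.

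**Definition 3.** The pair $G_0,H_0$ has an *exposed anchor with gap $\rho\in(0,1]$ and mass $\gamma>0$* if, for some unit vector $w$ and some $b\in\mathbb R$,
$$G_0(w\cdot z\le b)=1,\qquad H_0(w\cdot z\ge b+\rho)\ge\gamma .$$

By strict separation, this holds for some $\rho,\gamma$ exactly when $\mathrm{supp}(H_0)$ is not contained in the convex hull of $\mathrm{supp}(G_0)$. If the clean features are binary, or are normalised to lie on a sphere, all possible feature vectors are extreme points. In those cases *every* anchor set gives an exposed anchor.

For identifiability a weaker condition is enough. Call the pair *Laplace irreducible* if $\inf_\theta M_{G_0}(\theta)/M_{H_0}(\theta)=0$. An exposed anchor implies this, because the ratio at $\theta=tw$ is at most $e^{-\rho t}/\gamma$ for $t\ge0$.

**Theorem 4.** *(a) Let $N$ be any non-degenerate Gaussian. The pair $G_0,H_0$ is Laplace irreducible if and only if $G_0*N$ is irreducible with respect to $H_0*N$.*

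*(b) Among models with a Laplace irreducible pair and arbitrary noise, $(F,H)$ determines $\kappa^*$.*

Thus, if irreducibility would survive Gaussian noise, then $\kappa^*$ is identifiable under every noise. Equivalently, it is enough that the Gaussian kernel embeddings of the clean classes be irreducible.

The next two lemmas show that a small residual forces a small $\varepsilon$. In both, $\Delta$ is any residual (2) and $\nu$ is a distribution on $\mathbb R$.

**Lemma 5.** *Let $J\ge1$ be an integer and $s\in(0,1]$. Suppose that $\bar G((-\infty,b])=1$ and $\bar H([b+\frac1{J+1}+s,\infty))\ge\gamma$, and that $\nu$ is $W$-rough. Then*
$$\varepsilon^J\gamma^{J+1}\le(J+1)\,C(W,s)\,\|\phi(\Delta*\nu)\|.$$

*Proof.* (Sketch) The negative term $\varepsilon\bar H*P$ can only be cancelled by $\bar G*P$. Since the anchor lies to the right of $\bar G$, any mass of $P$ must be accompanied by $\varepsilon\gamma$ times as much mass one gap further right. After $J$ such steps $P$ runs out of room, and the remaining mass appears in $\Delta$. ∎

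**Lemma 6.** *Let $t\ge1$ be an integer and $0<T\le t$. Suppose that $|\Phi_\nu|\ge a>0$ on $[-T,T]$ and that $\|\phi(\Delta*\nu)\|\le a\,(T/(15t))^{10t}$. Then*
$$\varepsilon\le\min_{|s|\le t}\frac{M_{\bar G}(s)}{M_{\bar H}(s)}+2e^{-t}.$$

*Proof.* (Sketch) The entire function $\Phi_\Delta$ is small on $[-T,T]$. Interpolation carries this bound to the imaginary axis, where the transforms of $P$ and $Q$ are positive. ∎

We now define the estimator. Compute each $\hat D_j(\kappa)$ to within $n^{-1/2}$, and *accept* $\kappa$ if the computed value is at most $3\tau_j$ for all $j\le L$. The estimate $\hat\kappa$ is found by bisection on acceptance (Algorithm 1). By Lemma 2, on $E_\delta$:

> $(\star)$ We have $\hat\kappa\ge\kappa^*-1/n$. If $\varepsilon=\hat\kappa-\kappa^*>0$, then for every $j\le L$ some residual formed from $\bar G_j,\bar H_j$ has $\|\phi(\Delta*\nu_j)\|\le6\tau_j$.

## 5 Convergence and Optimality of the Thresholding Estimator

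**Theorem 7.** *Let $L=n$ and $\delta=1/n$. For every Laplace irreducible pair and every noise distribution, $\hat\kappa\to\kappa^*$ in probability.*

**Theorem 8.** *Suppose there is an exposed anchor with gap $\rho$ and mass $\gamma$, and the noise is $W$-rough. Put $J=\lfloor1/\rho\rfloor$ and $s=\frac12(\rho-\frac1{J+1})>0$. If $L\ge3(3/s)^d\log(3/\delta)$, then with probability at least $1-\delta$,*
$$|\hat\kappa-\kappa^*|\le C(\rho,\gamma,W)\left(\frac{d+\log(1/\delta)}{n}\right)^{1/(2J)}.$$

*Proof.* (Sketch) One of the first $e^{O(d)}\log(3/\delta)$ directions is close to $w$. Apply Lemma 5 to it. ∎

In fixed dimension, the default $L=n$ meets the condition on $L$ for all large $n$. The next result needs no such condition, and no assumption on the noise.

**Theorem 9.** *Suppose there is an exposed anchor with gap $\rho$ and mass $\gamma$, and let the noise have scale $\sigma$. With $L=n$, with probability at least $1-\delta$,*
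$$|\hat\kappa-\kappa^*|\le\frac{32}{\gamma}e^{-\rho t/6},\qquad t=\left\lfloor\frac{\log n}{30\log(60\sigma\sqrt d\log n)+16/\rho^2}\right\rfloor .$$

*Proof.* (Sketch) Some $g_j$ has a component of size $\sqrt{\log n}$ along $w$. Its remaining part moves a typical clean point by only $O(1)$, so the anchor nearly survives the projection. Apply Lemma 6. ∎

Both rates are optimal, even if $H$ is known exactly.

**Theorem 10.** *Fix any dimension and any estimator.*

*(a) For all $\rho\in(0,1]$, $W$ and $n$, there is a model with gap $\rho$, mass $1$ and $W$-rough noise on which the error is at least $\frac1{16}n^{-1/(2\lfloor1/\rho\rfloor)}$ with probability at least $1/4$.*

*(b) For all $\rho\in(0,1/2]$ and all sufficiently large $n$, there is a model with gap $\rho$, mass $1/2$ and noise of scale $2$ on which the error is at least $\exp(-20\rho\log n/\log\log n)$ with probability at least $1/4$.*

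*Proof.* (Sketch) The chain in Lemma 5 can be realised by weights $1,\varepsilon,\varepsilon^2,\dots$ spaced $\rho$ apart. Moving this factor from the noise into the clean distributions changes the proportion by $\varepsilon$, and the data by only $O(\varepsilon^J)$. For (b), we also cancel the low moments of this change. ∎

**Remark.** Theorems 8 and 10(a) match up to a constant factor in fixed dimension. The exponent is a step function of the gap, and the rate is $n^{-1/2}$ exactly when $\rho>1/2$. Theorems 9 and 10(b) match up to a universal factor in the exponent. Cauchy noise is not rough, but it still has a polynomial rate in fixed dimension. Indeed, if $|\Phi_\nu(\theta)|\ge e^{-c|\theta|}$, then Lemma 6 applies with $T=t=\lfloor\log n/(3c+84)\rfloor$ to the direction used in Theorem 8, for all large $n$.

## 6 The Cross Distance Thresholding Algorithm

> **Algorithm 1.** *Input:* the two samples, $\delta$ and $L$.
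> 1. Draw $u_1,\dots,u_L$. Set $\kappa_{\rm left}=0$ and $\kappa_{\rm right}=1$.
> 2. While $\kappa_{\rm right}-\kappa_{\rm left}>1/n$:
>    - Let $\kappa$ be the midpoint, and compute every $\hat D_j(\kappa)$ to within $n^{-1/2}$.
>    - If the $j$-th value is at most $3\tau_j$ for all $j$, set $\kappa_{\rm left}=\kappa$. Otherwise set $\kappa_{\rm right}=\kappa$.
> 3. Return $\hat\kappa=\kappa_{\rm left}$.

The algorithm solves $O(L\log n)$ convex quadratic programs. With $L=n$ it runs in time polynomial in $n$ and $d$. Its thresholds involve no unknown quantity.

For a constant gap and $\sigma\le\mathrm{poly}(d)$, Theorem 9 gives error $1/3$ with $(2d\log\frac2\gamma)^{O(\log(2/\gamma))}$ samples and time. The exponent $\log(1/\gamma)$ is necessary for statistical query algorithms. Such an algorithm sees $F$ and $H$ only through expectations of $[-1,1]$-valued functions, each returned with adversarial error at most $\tau$ (Kearns, 1998).

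**Theorem 11.** *Let $r\ge1$ be an integer and $d\ge4r^2$. Suppose an algorithm makes $q$ statistical queries and, with probability at least $2/3$, has error at most $1/3$ on every model with gap $1/10$, mass $2^{-r}$ and noise of scale $\sqrt d$. Then $q/\tau^2\ge2^{-r}d^{r/20}/3$.*

## 7 Other Methods for Mixture Proportion Estimation

Blanchard et al. (2010), Scott (2015), Ramaswamy et al. (2016) and Garg et al. (2021) need irreducibility, or more, in the observed features. When the observed features have a suitable anchor, the parametric rate is available, and those methods are preferable to ours. The design of thresholding a convex RKHS distance and searching by bisection is due to Ramaswamy et al.

Several papers go beyond irreducibility. Yao et al. (2022) regroup the samples, which reduces the bias but does not give consistency. Zhu et al. (2023) obtain consistency from a known tight bound on the class posterior. Hirose et al. (2026) assume that groups of features are conditionally independent given the class. We need neither assumption, and our results apply to a single noisy feature.

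The identity $F*H_0=H*F_0$ is the cross relation of blind channel identification (Xu et al., 1995). Extending a Fourier transform from a neighbourhood of the origin is the method of Meister (2007). The closest work on unknown noise is that of Gassiat, Le Corff and Lehéricy (2022), who recover the whole law of a signal with two dependent blocks, at logarithmic rates. If the sample label is taken as the second block, their hypothesis requires that $\Phi_{F_0}$ and $\Phi_{H_0}$ have no common complex zero. We allow common factors, and recover only the proportion. Tail behaviour of moment generating functions was used to identify mixture regressions by Kitamura and Laage (2018).

Our proofs also borrow the smooth cutoff of Ingham (1934) and the moment matching bound for Gaussian mixtures (Cai and Low, 2011). Waiting for an unusually well aligned Gaussian direction is used for learning halfspaces by Alman et al. (2026). Theorem 11 adapts the parity argument of Blum et al. (1994), with the set system of Nisan and Wigderson (1994).

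## 8 Conclusion

An exposed anchor in bounded clean data determines the mixture proportion under any additive noise that is independent of the clean point and its class. The proportion can be estimated by convex programming, at the optimal rate for rough noise and with the optimal order of exponent for arbitrary noise. The results are theoretical, and the constants have not been optimised. We leave open the exact constant in the second exponent, and whether the rate of Theorem 8 can be reached in polynomial time when $n$ is only polynomial in $d$.

---

# Supplementary Material

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix $z$ with $|z|\le1/2$. The event $|u_j\cdot z|>1/2$ requires $|g_j\cdot z|>\frac32\sqrt{\log L}$, which has probability at most $2L^{-9/2}$. By Markov's inequality and a union bound, the first claim fails with probability at most $4L^{-7/2}\sqrt n\le4n^{-3}\le\delta/3$.

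Now condition on the directions. The distance from an empirical embedding to its expectation has mean at most $n^{-1/2}$. Changing one point changes it by at most $\sqrt2/n$. By McDiarmid's inequality, it exceeds $(1+\sqrt{\log(10j^2/\delta)})/\sqrt n$ with probability at most $\delta/(10j^2)$. The sum over $j$ and over both samples is at most $\delta/3$.

Finally, by the first claim and (1), clipping changes each population embedding by at most $\sqrt{2/n}$. ∎

*Proof of Lemma 2.* (a) Since $\kappa\le\kappa^*$, the measure $(\bar F_j-\kappa\bar H_j)/(1-\kappa)$ is a distribution. Let $Q$ be its rounding to the grid, and let $P$ be the rounding of $\bar H_j$. Then $\kappa P+(1-\kappa)Q$ is the rounding of $\bar F_j$. Rounding moves an embedding by at most $n^{-1/2}$, so (1) gives
$$\hat D_j(\kappa)\le2n^{-1/2}+\|\phi(\hat F_j*\bar H_j-\hat H_j*\bar F_j)\|.$$
The last measure equals $(\hat F_j-\bar F_j*\nu_j)*\bar H_j-(\hat H_j-\bar H_j*\nu_j)*\bar F_j$, whose embedding has norm at most $2\tau_j$. The claim follows because $\tau_j\ge3n^{-1/2}$.

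(b) Take minimisers $P,Q$, and replace $\hat F_j,\hat H_j$ by $\bar F_j*\nu_j,\bar H_j*\nu_j$. The norm changes by at most $2\tau_j$. The resulting measure is $\big(\bar F_j*P-\bar H_j*(\kappa P+(1-\kappa)Q)\big)*\nu_j=\Delta*\nu_j$. ∎

To obtain $(\star)$, note that by (a) every $\kappa\le\kappa^*$ is accepted. Hence $\kappa_{\rm right}\ge\kappa^*$ throughout Algorithm 1. If $\hat\kappa>\kappa^*$, then $\hat\kappa$ was accepted, so $\hat D_j(\hat\kappa)\le4\tau_j$ for all $j$ and (b) applies.

## B Proof of Theorem 4

(a) We may take $N$ centred, with covariance $\Sigma$. With $\theta=\Sigma^{-1}x$, the ratio of the densities of $G_0*N$ and $H_0*N$ at $x$ is
$$\frac{\int e^{\theta\cdot z}e^{-z^\top\Sigma^{-1}z/2}\,dG_0(z)}{\int e^{\theta\cdot z}e^{-z^\top\Sigma^{-1}z/2}\,dH_0(z)}.$$
The quadratic factor lies between two positive constants on the ball. So this continuous ratio is within a constant factor of $M_{G_0}(\theta)/M_{H_0}(\theta)$. Irreducibility means that its infimum is zero.

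(b) Suppose $(F_0,H_0,\nu)$ and $(F_0',H_0',\nu')$ give the same $(F,H)$. Then
$$\Phi_{F_0}\Phi_{H_0'}\Phi_\nu\Phi_{\nu'}=\Phi_F\Phi_H=\Phi_{F_0'}\Phi_{H_0}\Phi_\nu\Phi_{\nu'}.$$
Near the origin we may cancel $\Phi_\nu\Phi_{\nu'}$. The remaining functions are entire, so $M_{F_0}/M_{H_0}=M_{F_0'}/M_{H_0'}$ on all of $\mathbb R^d$. Now $M_{F_0}/M_{H_0}=\kappa^*+(1-\kappa^*)M_{G_0}/M_{H_0}$ has infimum $\kappa^*$, and likewise for the second model. ∎

## C Proof of Lemma 5

**Step 1: a cutoff.** Let $V(t)=W(t)+\log(1+t)$, and let $t_i=\inf\{t\ge1:V(t)\ge i\}$ for $i\ge1$. At most $V(t)$ of the $t_i$ are less than $t$. Therefore
$$\sum_i\frac1{t_i}=\int_1^\infty\frac{\#\{i:t_i<t\}}{t^2}\,dt<\infty.$$
Choose $i_0$ with $\sum_{i>i_0}2e/t_i\le s$. Let $\zeta$ be the density of $\sum_{i>i_0}U_i$, where the $U_i$ are independent and uniform on $[0,2e/t_i]$. It is supported in $[0,s]$.

The characteristic function of $U_i$ has modulus at most $1/e$ when $|\omega|\ge t_i$. For $|\omega|\ge1$, at least $V(|\omega|)-1$ indices satisfy $t_i\le|\omega|$. Hence, for a constant $C_0=C_0(W,s)$ and all $\omega$,
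$$|\Phi_\zeta(\omega)|\le C_0e^{-V(|\omega|)}\le\frac{C_0|\Phi_\nu(\omega)|}{1+|\omega|}.$$
Let $\psi$ be the distribution function of $\zeta$. It equals $0$ on $(-\infty,0]$ and $1$ on $[s,\infty)$.

**Step 2: smoothed tails of $\Delta$ are small.** The function $f(v)=\int\zeta(x-v)\,d\Delta(x)$ is supported in $[-2,1]$. Its Fourier transform has modulus $|\Phi_\Delta||\Phi_\zeta|$. By Plancherel's theorem and (1), $\|f\|_2\le C_0\|\phi(\Delta*\nu)\|$. So for every $y$,
$$\Big|\int\psi(x-y)\,d\Delta(x)\Big|=\Big|\int_y^\infty f\Big|\le\eta:=\sqrt3\,C_0\|\phi(\Delta*\nu)\|.$$

**Step 3: the chain.** Put $x_i=-\frac12+\frac i{J+1}$. For $1\le i\le J+1$, integrate $\psi(\cdot-b-x_i)$ against (2).

If $z\le b$, then $\psi(z+y-b-x_i)$ vanishes unless $y>x_i$. If $z\ge b+\frac1{J+1}+s$ and $y\ge x_{i-1}$, it equals one. Thus
$$-\eta\le(1-\kappa^*)P(y>x_i)-\gamma\varepsilon P(y\ge x_{i-1})-\gamma(1-\kappa)Q(y\ge x_{i-1}).$$
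Write $T_i=(1-\kappa^*)P(y>x_i)$ and $q=\gamma\varepsilon/(1-\kappa^*)\le1$. For $i=1$, the last two probabilities equal one, so $T_1\ge\gamma(1-\kappa^*)-\eta$. For $i\ge2$ we get $T_i\ge qT_{i-1}-\eta$. Since $x_{J+1}=1/2$,
$$0=T_{J+1}\ge q^J\gamma(1-\kappa^*)-(J+1)\eta\ge\varepsilon^J\gamma^{J+1}-(J+1)\eta.\qquad∎$$

## D Proof of Lemma 6

Put $K=10t$, $\beta=(T/(15t))^K$ and $f=\Phi_\Delta$. The measure $\Delta$ lives on $[-1,1]$ and has total variation norm at most $2$. So $f$ is entire, with $|f^{(K)}(z)|\le2e^{|\mathrm{Im}\,z|}$. By (1),
$$\int_{-T}^T|f|^2\le\pi(1+T^2)\beta^2\le2\pi t^2\beta^2.$$

Cut $[-T,T]$ into $2K$ intervals of length $T/K$. In the $(2i-1)$-th interval, choose a point $\omega_i$ where $|f|^2$ is at most its average on that interval. Then
$$|f(\omega_i)|\le8t\,(t/T)\beta,\qquad|\omega_i-\omega_l|\ge|i-l|\,T/K .$$

Let $p$ be the polynomial of degree less than $K$ that interpolates $f$ at these points. Let $z\in\mathbb C$ with $|z|\le t$. The moduli of the Lagrange basis polynomials at $z$ sum to at most
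$$\sum_{i=1}^K\frac{(2tK/T)^{K-1}}{(i-1)!\,(K-i)!}=\Big(\frac{4t}T\Big)^{K-1}\frac{K^K}{K!}\le\Big(\frac{4t}T\Big)^{K-1}e^K.$$
Hence $|p(z)|\le2t(4e/15)^{10t}\le e^{-2t}$.

By the Hermite–Genocchi formula, the interpolation error is at most $\prod_i|z-\omega_i|/K!$ times the maximum of $|f^{(K)}|$ on the convex hull of $z$ and the nodes. This gives
$$|f(z)-p(z)|\le2e^t\frac{(2t)^K}{K!}\le2e^t(e/5)^{10t}\le e^{-2t}.$$

Take $z=-is$ with $s$ real and $|s|\le t$. By (2),
$$-2e^{-2t}\le M_\Delta(s)\le M_{\bar G}(s)M_P(s)-\varepsilon M_{\bar H}(s)M_P(s).$$
Divide by $M_{\bar H}(s)M_P(s)$, which is at least $e^{-t}$. ∎

## E Proofs of Theorems 7 and 8

If the noise has scale $\sigma$, then centring it at the centre of the ball shows that
$$|\Phi_\nu(\theta)|\ge\tfrac34\cos\tfrac12-\tfrac14\ge\tfrac13\qquad\text{for }|\theta|\le1/(2\sigma).\tag{3}$$
In Theorems 7–9, the bound on $\kappa^*-\hat\kappa$ follows from $(\star)$. So we may assume $\varepsilon=\hat\kappa-\kappa^*>0$.

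*Proof of Theorem 7.* Fix $\eta\in(0,1)$. By continuity, there are $s>0$ and a non-empty open set of unit vectors $u$ with $M_{G_0}(su)/M_{H_0}(su)<\eta$. With probability tending to one, $E_\delta$ holds and some $u_j$ lies in this set.

Fix an integer $t\ge s$. Since $\tau_j\le\tau_n\to0$, Lemma 6 applies for all large $n$, with $T=1/(2\sigma)$ and $a=1/3$. It gives $\varepsilon\le\eta+2e^{-t}$. Here $\eta$ is arbitrarily small and $t$ is arbitrarily large. ∎

*Proof of Theorem 8.* We have $9\log L\ge2d$. So $|u_j|=1$ with probability at least $1/2$, independently of the direction of $g_j$.

The unit sphere has an $s$-net with at most $(3/s)^d$ points. Hence the cap $\{u:|u-w|\le s\}$ has measure at least $(s/3)^d$. With probability at least $1-\delta/3$, some $j\le\lceil2(3/s)^d\log(3/\delta)\rceil\le L$ has $|u_j|=1$ and $|u_j-w|\le s$.

For this $j$, the noise $\nu_j$ is $W$-rough, and
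$$\tau_j\le C(\rho)\sqrt{(d+\log(1/\delta))/n}.$$
The distribution $\bar G_j$ lives on $(-\infty,b']$, where $b'=b+s/2$. The distribution $\bar H_j$ has mass at least $\gamma$ at or beyond $b+\rho-s/2=b'+\frac1{J+1}+s$. On $E_\delta$, Lemma 5 and $(\star)$ give
$$\varepsilon^J\gamma^{J+1}\le6(J+1)\,C(W,s)\,\tau_j.\qquad∎$$

## F Proof of Theorem 9

Put $h=\sqrt{\log n}$ and $q=8n^{-\rho^2/8}$. Then $n^{-1/2}\le q\le8e^{-2t}$. The claim is trivial if $t=0$ or $\gamma<4q$. Assume otherwise; in particular, $\log n>100$.

**A good direction exists.** Write $g_j=\alpha w+g'$ with $g'\perp w$. Call $j$ *good* if all of the following hold:

1. $h\le\alpha\le2h$;
2. $|g'|\le2\sqrt d$;
3. the set $\{z:|g'\cdot z|>\rho h/4\}$ has mass at most $q$ under $G_0$;
4. the same set has mass at most $q$ under $H_0$ conditioned on $w\cdot z\ge b+\rho$.

Condition 1 has probability at least $n^{-1/2}/(7h)\ge4n^{-2/3}$, and it is independent of the others. For fixed $z$ in the ball, $|g'\cdot z|>\rho h/4$ has probability at most $2e^{-\rho^2h^2/8}=q/4$. By Markov's inequality, each of conditions 2–4 fails with probability at most $1/4$. So a good $j\le n$ exists except with probability $e^{-n^{1/3}}\le\delta/3$. Fix one, and assume $E_\delta$.

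**The projected anchor.** Let $\ell=\min(|g_j|,3h)$ and $y=(\alpha b+\rho h/4)/\ell$. Conditions 1, 3 and 4 give
$$G_0(u_j\cdot z>y)\le q,\qquad H_0(u_j\cdot z\ge y+\rho/6)\ge\gamma(1-q).$$
Clipping changes these masses by at most $n^{-1/2}\le q$. Thus $\bar G_j$ has mass at most $2q$ beyond $y$, and $\bar H_j$ has mass at least $\gamma/2$ at or beyond $y+\rho/6$. It follows that
$$M_{\bar G_j}(t)\le e^{ty}+2qe^{t/2},\qquad M_{\bar H_j}(t)\ge\max\Big(\frac\gamma2e^{t(y+\rho/6)},\,e^{-t/2}\Big).$$
The ratio of these two transforms is at most $\frac2\gamma e^{-\rho t/6}+16e^{-t}$.

**Applying Lemma 6.** Conditions 1 and 2 give $|u_j|\le2\sqrt d$. By (3), $|\Phi_{\nu_j}|\ge1/3$ on $[-T,T]$ with $T=1/(4\sigma\sqrt d)$. By the choice of $t$, and since $\log n>100$,
$$(T/(15t))^{10t}\ge(60\sigma\sqrt d\log n)^{-10t}\ge n^{-1/3}\ge18\tau_j.$$
Lemma 6 and $(\star)$ now give $\varepsilon\le\frac2\gamma e^{-\rho t/6}+18e^{-t}\le\frac{32}\gamma e^{-\rho t/6}$. ∎

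## G Proof of Theorem 10

We work on a line in $\mathbb R^d$. In each part we build two models with proportions $0$ and $\varepsilon$, the same $H$, and mixtures $F^0,F^1$ with $\chi^2(F^1\|F^0)\le1/(4n)$. By Pinsker's inequality, the two laws of the data are then within total variation distance $1/2$. So every estimator errs by at least $\varepsilon/2$, with probability at least $1/4$, on one of the models.

For an integer $J\ge1$, let $Z=\sum_{i=0}^{J-1}\varepsilon^i$ and $\pi=Z^{-1}\sum_{i=0}^{J-1}\varepsilon^i\delta_{i\rho}$. Since $(1-\varepsilon)Z=1-\varepsilon^J$,
$$\pi=(1-\varepsilon)\delta_0+\varepsilon\,\delta_\rho*\pi+\frac{\varepsilon^J}Z(\delta_0-\delta_{J\rho}).\tag{4}$$

**(a)** Take $J=\lfloor1/\rho\rfloor$ and $\varepsilon=\frac14(4n)^{-1/(2J)}$. Translate the clean interval to $[0,1]$. Let $\Lambda=\frac34\sum_{i\ge0}4^{-i}\delta_{i\rho}$. The two models are:

| $\kappa^*$ | $G_0$ | $H_0$ | $\nu$ |
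|---|---|---|---|
| $0$ | $\delta_0$ | $\delta_\rho$ | $\pi*\Lambda$ |
| $\varepsilon$ | $\delta_0$ | $\delta_\rho*\pi$ | $\Lambda$ |

The clean distributions live on $[0,1]$ because $J\rho\le1$. Both models have gap $\rho$ and mass one. We have $|\Phi_\Lambda|\ge3/5$. Also $|\Phi_\pi|\ge1/2$, because $\pi(\{0\})\ge3/4$. Since $3/10\ge e^{-2}$, both noises are $W$-rough.

By (4), $F^0-F^1=(\varepsilon^J/Z)(\Lambda-\delta_{J\rho}*\Lambda)$. Pointwise, $|\Lambda-\delta_{J\rho}*\Lambda|\le4^J\Lambda$ and $F^0\ge\Lambda/Z$. Hence
$$\chi^2(F^1\|F^0)\le(4\varepsilon)^{2J}=1/(4n).$$
Finally, $\varepsilon/2\ge n^{-1/(2J)}/16$.

**(b)** Take $J=\lfloor1/(2\rho)\rfloor\ge1/(4\rho)$. Let $K$ be the least integer with $(K+1)!\ge4n$, and define $\varepsilon$ by $\varepsilon^J=100^{-K}$.

Let $V$ be uniform on $[-1/2,0]$. Put $U=(\delta_0+V)/2$ and $R=U-\delta_{J\rho}*U$. The measure $R$ lives on $I$ and has total mass zero.

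Let $p_i$ be the orthonormal Legendre polynomials of $V$. They satisfy $|p_i|\le\sqrt{2i+1}$ on $[-1/2,0]$. On $I$ they satisfy $|p_i|\le\sqrt{2i+1}\,6^i$, since the standard Legendre polynomial of degree $i$ is bounded by $(3+\sqrt8)^i$ on $[-1,3]$. Define
$$\psi=\sum_{i=1}^K\Big(\int p_i\,dR\Big)p_i.$$
The signed measure $\psi V$ has the same moments as $R$ in orders $0,\dots,K$. On $[-1/2,0]$ we have $|\psi|\le2(K+1)^26^K\le48^K$. Therefore
$$U'=U+\frac{\varepsilon^J}{1-\varepsilon^J}\,\psi V$$
is a distribution on $[-1/2,0]$. With $N$ the standard Gaussian, the two models are:

| $\kappa^*$ | $G_0$ | $H_0$ | $\nu$ |
|---|---|---|---|
| $0$ | $U$ | $\delta_\rho*U$ | $\pi*N$ |
| $\varepsilon$ | $U'$ | $\delta_\rho*\pi*U$ | $N$ |

All clean distributions live on $I$. Both models have gap $\rho$, mass $1/2$ and noise of scale $2$. Convolving (4) with $U$ gives
$$F^0-F^1=S*N,\qquad S=\frac{\varepsilon^J}{Z}(R-\psi V).$$
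The measure $S$ has total variation norm at most $100^{-K}(2+48^K)\le1/2$. Its moments vanish through order $K$.

Translate so that $\pi*U$ has mean zero. Then $S$ lives on $[-1,1]$, so its moments $m_i$ satisfy $|m_i|\le1/2$. Let $\varphi$ be the density of $N$. The variance of $\pi*U$ is at most $1/4$, so by Jensen's inequality $F^0$ has density at least $e^{-1/8}\varphi$.

The density of $S*N$ is $\varphi\sum_im_i\mathrm{He}_i/i!$, where $\mathrm{He}_i$ are the Hermite polynomials. By their orthogonality,
$$\chi^2(F^1\|F^0)\le e^{1/8}\sum_{i>K}\frac{m_i^2}{i!}\le\frac1{(K+1)!}\le\frac1{4n}.$$
Finally, $\varepsilon\ge100^{-4\rho K}\ge e^{-18.5\rho K}$ and $K=(1+o(1))\log n/\log\log n$. This gives the claim for large $n$. ∎

## H Proof of Theorem 11

**A code.** A Hamming ball of radius $r/10$ in $\mathbb F_2^r$ has at most $2^{0.47r}$ points. Let $C$ be a maximal subspace whose non-zero words all have weight above $r/10$. By maximality, the balls of radius $r/10$ around $C$ cover the space. Hence $|C^\perp|\le2^{0.47r}$. The balls around $C^\perp$ therefore do not cover the space, so some coset $x_0+C^\perp$ contains only words of weight above $r/10$.

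**The models.** Encode a bit $x$ as $(-1)^x/(2\sqrt r)$. For a set $S$ of $r$ coordinates, let $H_0$ be uniform on all words written on $S$, and let $G_0$ be uniform on the coset. Both are zero outside $S$. The noise is zero on $S$ and consists of independent uniform encoded bits elsewhere.

With $w=\mathbf 1_S/\sqrt r$, a word of weight $i$ has $w\cdot z=1/2-i/r$. So the zero word is an exposed anchor with gap $1/10$ and mass $2^{-r}$. The noise has scale $\sqrt d$.

The observed $H$ is uniform on the full cube, whatever $S$ is. The observed $G$ has density $1+\psi_S$ with respect to $H$, where
$$\psi_S(x)=\sum_{y\in C\setminus\{0\}}(-1)^{y\cdot(x_S+x_0)}.$$
In $L^2(H)$ we have $\|\psi_S\|^2\le2^r$. Moreover, $\psi_S\perp\psi_{S'}$ whenever $|S\cap S'|\le r/10$.

Choose a prime $p\in[d/(2r),d/r]$, so that $p\ge\sqrt d\ge2r$. Identify $rp$ of the coordinates with $\{1,\dots,r\}\times\mathbb F_p$. The graphs of the polynomials of degree at most $r/10$ form a family of at least $d^{r/20}$ sets, with pairwise intersections of size at most $r/10$.

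**The oracle.** Run the algorithm, answering every query $f$ with $\mathbb E_Hf$. By Bessel's inequality, $|\mathbb E_H f\psi_S|>\tau$ for at most $2^r/\tau^2$ sets in the family.

Suppose $q/\tau^2<2^{-r}d^{r/20}/3$, and draw $S$ uniformly from the family. With probability above $2/3$, all the answers are valid for this $S$, both when $\kappa^*=0$ and when $\kappa^*=3/4$. In that event, the output is within $1/3$ of at most one of these two values. So, against an oracle that answers $\mathbb E_Hf$ whenever this is valid, the two success probabilities sum to less than $4/3$. This is a contradiction. ∎
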